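\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poisson}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{L\'evy representations and optimal growth forecasts\\
for sparse exchangeable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caron and Fox introduced sparse graphs that are exchangeable as point
processes on $\R_+^2$. Their analysis of growth rests on the L\'evy measure
from which the model is built. We show that a L\'evy structure is forced by
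exchangeability alone. The reason is an identity for finite set systems: the
probability that a $p$-random set contains no member of a given family of
sets of size at most $d$ equals $\E(1-p^d)^N$, for a random integer $N$ that
can be simulated in almost linear time. Node sampling therefore acts on
overlapping patterns as binomial thinning acts on a count. Consequently, in
every exchangeable graph, the probability of observing a given graph with
$v$ nodes at size $\alpha$ is $\alpha^v$ times a Laplace transform in
$\alpha^2$. The expected numbers of nodes in cliques, of pairs at bounded
distance, and of interacting groups are given by Laplace exponents. We use
this to forecast such statistics at size $t\alpha$ from a single graph of
size $\alpha$, with no parametric, smoothness, tail or degree assumption.
When a pattern is witnessed by $d$ nodes and the effective sample size is
$n$, the relative error is at most $n^{-\min(1/2,\,1/t^d)+o(1)}$, and it
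vanishes when $t=o((\log n)^{1/d})$. For every $d$, both the exponent and
the horizon are optimal.
\end{abstract}

\noindent\textit{Keywords:} random graphs, exchangeability, L\'evy measure,
complete monotonicity, unseen species, minimax prediction.

\section{Introduction}

A network is usually observed once, at one size, while many questions about
it concern larger sizes. \citet{CF} gave such questions a probabilistic
setting. They represent a graph by a point process
\[
Z=\sum_{i,j}z_{ij}\delta_{(\theta_i,\theta_j)}
\]
on $\R_+^2$ that is exchangeable in the sense of \citet{K90}. Restricting $Z$
to $[0,\alpha)^2$ gives a growing family of finite graphs $G_\alpha$, which
may be sparse. The whole class of such processes was then developed by
\citet{VR15,VR19} and \citet{BCCH,BCCV}.

The Caron--Fox model is built from a completely random measure. Its L\'evy
measure controls the growth of the graph, yields the power law, and connects
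the model with species sampling. Caron and Fox remark that a general
exchangeable graph is unlikely to have this kind of interpretation. Their
conclusions about the growth of real networks are accordingly drawn within a
three-parameter family. Later work replaces that family by regular variation
assumptions \citep{CPR,NRSV}. This leaves a basic question. What does
exchangeability itself imply about growth, and how far ahead does it let us
see?

For independent observations, the corresponding question is the unseen
species problem of \citet{GT} and \citet{ET}, whose minimax theory is due to
\citet{OSW} and \citet{PW}. That theory starts from the fact that each
species has a count, which subsampling thins binomially. In a graph this
appears to fail. Suppose we ask whether a node lies in a triangle. Its
triangles may overlap in any way, and the loss of one neighbour may destroy
one of them or all of them. The number of its triangles is not thinned
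binomially.

Our main observation is that some other count is. For every finite family
$H$ of nonempty sets of size at most $d$, there is a random integer $N$ such
that
\begin{equation}\label{eq:main}
\Pr(\text{a $p$-random set contains no member of }H)=\E\,(1-p^d)^N,
\qquad 0\le p\le1 .
\end{equation}
For this purpose, any overlapping family behaves exactly like a random
number of disjoint $d$-sets. We derive the following consequences for
arbitrary exchangeable graphs.

\begin{itemize}
\item \textbf{Likelihood.} For a graph $F$ with $v$ nodes,
$\alpha^{-v}\Pr(G_\alpha\cong F)$ is completely monotone in $\alpha^2$.
\item \textbf{L\'evy measure.} Consider objects that are attached to $r$
nodes and witnessed by at most $d$ further nodes. Their expected number, if
finite, is $\alpha^r\psi(\alpha^d)$ for a Laplace exponent $\psi$.
\item \textbf{Power law.} When $\psi$ is regularly varying with index in
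$(0,1)$, the counts follow the law that Caron and Fox found for degrees.
\item \textbf{Simulation.} The counts can be drawn exactly from the observed
graph, in one pass through the witnesses.
\item \textbf{Optimal forecasts.} An explicit estimator predicts the number
of such objects at size $t\alpha$ from one graph of size $\alpha$. The rate
is parametric for $t<2^{1/d}$ and deteriorates beyond that point.
Consistency is possible up to $t=o((\log n)^{1/d})$, and in general no
further.
\end{itemize}

The closest earlier results concern $d=1$. There \eqref{eq:main} is trivial,
the L\'evy representation for the number of nodes can be read from the
formulas of \citet{VR15}, and our exponent and horizon are those obtained for
independent data by \citet{PW} and \citet{OSW}. The graph analogue of the
unseen species problem was raised by \citet{NRSV}, who treat it by estimating
a tail index.

Section~\ref{sec:back} recalls exchangeable graphs and defines the statistics
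we study. Section~\ref{sec:gen} states the representations and the
simulation algorithm, and Section~\ref{sec:fore} treats forecasting.
Section~\ref{sec:special} considers cliques, for which the rates are optimal,
and the generalized gamma model. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Exchangeable graphs and node sampling}

An \emph{exchangeable graph} is a symmetric simple point process $Z$ on
$\R_+^2$, finite on bounded sets, with the following invariance. For each
$h>0$, its law is unchanged when the intervals $[(i-1)h,ih)$ are permuted in
the same way on both axes. We do not assume ergodicity, so Bayesian mixtures
are included. Nodes and edges may carry marks from a countable set, which
move with them. We write $G_\alpha$ for the unlabelled graph formed by the
edges in $[0,\alpha)^2$. It has no isolated nodes.

For a finite graph $G$ and $S\subseteq V(G)$, let $G[S]$ be the induced
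subgraph with its isolated nodes discarded, and let
$G-v=G[V(G)\setminus\{v\}]$. A \emph{$p$-random set} $S_p$ contains each
element independently with probability $p$. We use exchangeability only
through the following property \citep{VR19,BCCV}:
\begin{equation}\label{eq:samp}
\text{for }\alpha\le R,\text{ given }G_R,\text{ the graph }G_\alpha
\text{ is distributed as }G_R[S_{\alpha/R}].
\end{equation}
To see this, cut $[0,R)$ into $m$ equal intervals and permute them uniformly
at random. This changes neither $G_R$ nor the law of $Z$. As $m\to\infty$,
the positions of the finitely many nodes become independent and uniform.

\subsection{Laplace exponents}

A smooth function $f$ is \emph{completely monotone} on an interval if
$(-1)^jf^{(j)}\ge0$ there for all $j\ge0$. On $(0,\infty)$ this holds exactly
when $f$ is the Laplace transform of a positive measure on $[0,\infty)$. If
$\psi(0+)=0$ and $\psi'$ is completely monotone on $(0,\infty)$, then
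\begin{equation}\label{eq:lk}
\psi(s)=bs+\int_0^\infty(1-e^{-ws})\rho(dw)
\end{equation}
for a unique drift $b\ge0$ and L\'evy measure $\rho$
\citep[Theorems 1.4 and 3.2]{SSV}. Such a $\psi$ is a \emph{Laplace
exponent}.

\subsection{Coverage statistics}

For a family $H$ of sets, let $H[S]$ consist of the members contained in $S$.

\begin{definition}
A \emph{coverage statistic of order $(r,d)$}, with $r\ge0$ and $d\ge1$,
assigns to each finite graph $G$ a finite set of \emph{species}, compatibly
with relabelling. Each species $c$ has a \emph{root} consisting of $r$ nodes
and a nonempty family $H_c$ of \emph{witnesses}. A witness is a nonempty set
of at most $d$ nodes, disjoint from the root. We require that the species of
$G[S]$ be those species $c$ of $G$ whose root lies in $S$ and for which
$H_c[S]$ is nonempty, with the same root and with witnesses $H_c[S]$. The
value of the statistic is the number $K(G)$ of species. We put
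$K_\alpha=K(G_\alpha)$.
\end{definition}

Table~\ref{tab:ex} lists examples. In the last one, groups are given by node
marks. Unlike a subgraph count, a coverage statistic counts each species
once, however many witnesses it has. Its mean is therefore not determined by
a simple scaling in $\alpha$.

\begin{table}[h]
\centering
\caption{Some coverage statistics.}\label{tab:ex}
\begin{tabular}{l|l|l}
Species & Witness & Order\\\hline
Node joined to another node & a neighbour & $(1,1)$\\
Node lying in a triangle & two adjacent neighbours & $(1,2)$\\
Node lying in a $(d+1)$-clique & the rest of the clique & $(1,d)$\\
Non-adjacent pair at distance $\le d+1$ & interior of a path & $(2,d)$\\
Pair of groups that interact & ends of an edge & $(0,2)$
\end{tabular}
\end{table}

\section{General properties and simulation}\label{sec:gen}

\subsection{The count of a set system}

Fix an integer $d\ge1$. For a family $H$ of subsets of a finite set $V$,
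define
\[
Q_H(p)=\Pr(H[S_p]\text{ is empty}),\qquad
\varphi_H(u)=Q_H\big((1-u)^{1/d}\big),\qquad p,u\in[0,1].
\]

\begin{theorem}[Count representation]\label{th:count}
Suppose that the members of $H$ are nonempty and have size at most $d$. Then
$\varphi_H$ is the probability generating function of a random variable
$N(H)\in\{0,1,2,\dots\}$, so that \eqref{eq:main} holds. Moreover, $N(H)=0$ if
and only if $H$ is empty, and
\begin{equation}\label{eq:thin}
N(H[S_p])\overset{\mathrm{law}}{=}\Bin\big(N(H),p^d\big),\qquad 0\le p\le1 .
\end{equation}
\end{theorem}

We call $N(H)$ the \emph{count} of $H$. For $k$ disjoint $d$-sets it equals
$k$. For the three edges of a triangle, with $d=2$, we have
$Q_H(p)=1-3p^2+2p^3$ and $\varphi_H(u)=\frac34u^2+\frac18u^3+\cdots$. The
exponent $d$ cannot be replaced by any $d'<d$. Indeed a single $d$-set would
then give $1-(1-u)^{d/d'}$, which is strictly concave.

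\subsection{Simulation}

Write $H$ as a list, in any order and with repetitions allowed. For an entry
$e$ and a node $v\in e$, define a list of subsets of $V\setminus e$ by
\begin{equation}\label{eq:Hve}
H_{v,e}=\big(f\setminus e:\ f\in H,\text{ and either }v\notin f
\text{ or $f$ precedes $e$}\big).
\end{equation}
The count is drawn as follows.
\begin{enumerate}
\item Give each $x\in V$ an independent uniform arrival time $U_x\in[0,1]$.
A set is \emph{complete} once all its elements have arrived. Put $N=0$.
\item If the list is empty, return $N$. Otherwise let $y$ be the first time
at which an entry is complete. Let $v$ be the node arriving at time $y$, and
let $e$ be the first entry of the list that is then complete.
\item Add $1+\xi$ to $N$, where $\xi$ is a new negative binomial variable
with
\[
\E z^\xi=\Big(\frac{y^d}{1-z(1-y^d)}\Big)^{1-|e|/d}.
\]
Replace the list $H$ by $H_{v,e}$, keep the arrival times, and return to
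step 2.
\end{enumerate}

\begin{proposition}\label{pr:alg}
The output has probability generating function $\varphi_H$.
\end{proposition}

Theorem~\ref{th:count} and Proposition~\ref{pr:alg} are proved in
Appendix~\ref{app:count}. The successive times $y$ increase. One can
therefore process the nodes in order of arrival, recording for each entry how
many of its nodes are still missing. After sorting the times, a run takes
$O(|V|+\sum_{e\in H}|e|)$ operations and random draws.

\subsection{The likelihood}

\begin{theorem}\label{th:lik}
For every exchangeable graph and every finite graph $F$ with $v$ nodes, none
isolated, there is a positive measure $\mu_F$ on $[0,\infty)$ such that
\[
\Pr(G_\alpha\cong F)=\alpha^{v}\int e^{-\lambda\alpha^2}\mu_F(d\lambda),
\qquad\alpha>0 .
\]
The possible functions $\alpha\mapsto\Pr(G_\alpha\text{ is empty})$ are
exactly the functions $\E e^{-\Lambda\alpha^2}$ with $\Lambda$ a random
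variable in $[0,\infty)$.
\end{theorem}

\begin{proof}
Fix $R$ and condition on $G_R$. Let $A$ range over the $v$-sets of nodes that
induce a copy of $F$. Let $H_A$ consist of the sets $e\setminus A$, where $e$
is the node set of an edge and $e\not\subseteq A$. The graph $G_R[S]$ has
node set $A$ exactly when $A\subseteq S$ and $H_A[S]$ is empty. By
\eqref{eq:samp} and Theorem~\ref{th:count} with $d=2$,
\[
\alpha^{-v}\Pr(G_\alpha\cong F)
=R^{-v}\,\E\sum_A\big(1-\alpha^2/R^2\big)^{N(H_A)},\qquad 0<\alpha\le R .
\]
The right side is a convergent power series in $1-\alpha^2/R^2$ with
nonnegative coefficients. It is thus completely monotone as a function of
$\alpha^2\in(0,R^2)$. Since $R$ is arbitrary, $\mu_F$ exists. For empty $F$
the right side tends to $1$ as $\alpha\to0$, so $\mu_F$ is a probability.
Conversely, given $\Lambda$, place edges according to a Poisson process of
intensity $2\Lambda$ on $\{x<y\}$. Then $G_\alpha$ is empty with probability
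$\E e^{-\Lambda\alpha^2}$.
\end{proof}

\subsection{The L\'evy measure and power laws}

Given a coverage statistic of order $(r,d)$ and a graph $G$, draw a count
$N_c=N(H_c)$ for each species. Let $K_{\alpha,j}$ be the number of species of
$G_\alpha$ with count $j$. For the first statistic in Table~\ref{tab:ex}, the
count of a node is its degree, with loops ignored. For a fixed graph $G$, put
\begin{equation}\label{eq:F}
F_G(s)=\sum_c\E\big[1-(1-s)^{N_c}\big],\qquad s\in\mathbb C,\ |1-s|\le1 .
\end{equation}
Since roots and witnesses are disjoint, Theorem~\ref{th:count} gives
\begin{equation}\label{eq:rare}
\E K(G[S_p])=p^rF_G(p^d).
\end{equation}

\begin{theorem}[L\'evy representation]\label{th:levy}
Consider an exchangeable graph and a coverage statistic of order $(r,d)$ with
$\E K_\alpha<\infty$ for all $\alpha$. There is a Laplace exponent $\psi$, as
in \eqref{eq:lk}, such that for all $\alpha>0$ and $j\ge1$,
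\[
\E K_\alpha=\alpha^r\psi(\alpha^d),\qquad
\E K_{\alpha,j}=\alpha^r\Big[b\alpha^d\mathbf 1_{j=1}
+\int_0^\infty e^{-w\alpha^d}\frac{(w\alpha^d)^j}{j!}\rho(dw)\Big].
\]
\end{theorem}

\begin{proof}
Define $\psi$ by the first equality. By \eqref{eq:samp} and \eqref{eq:rare},
\begin{equation}\label{eq:psi}
\psi(s)=R^{-r}\sum_{j\ge1}\E K_{R,j}\,\big[1-(1-s/R^d)^j\big],
\qquad 0<s\le R^d .
\end{equation}
The coefficients $\E K_{R,j}$ are nonnegative and summable. Hence
$\psi(0+)=0$, and $\psi'$ is completely monotone on $(0,R^d)$ for every $R$.
This gives \eqref{eq:lk}. Now take $R=\alpha$ and $s=\alpha^d(1-u)$, and
compare the coefficients of $u^j$ in \eqref{eq:lk} and \eqref{eq:psi}.
\end{proof}

In particular, $\E K_\alpha=O(\alpha^r)$ if and only if $b=0$ and $\rho$ is
finite. For the number of nodes, this is the distinction between finite and
infinite activity that separates dense from sparse graphs in \citet{CF}.
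Their power law also extends, at the level of expectations.

\begin{corollary}
If $\E K_\alpha$ is regularly varying at infinity with index $r+d\sigma$,
where $0<\sigma<1$, then for every $j\ge1$,
\[
\frac{\E K_{\alpha,j}}{\E K_\alpha}\longrightarrow
\frac{\sigma\,\Gamma(j-\sigma)}{\Gamma(1-\sigma)\,j!}
\qquad\text{as }\alpha\to\infty .
\]
\end{corollary}

\begin{proof}
The ratio equals $s^j|\psi^{(j)}(s)|/(j!\,\psi(s))$ at $s=\alpha^d$. The
function $\psi$ has index $\sigma$ and all its derivatives are monotone. As
in the classical occupancy problem \citep{GHP}, repeated use of the monotone
density theorem gives
$s^j|\psi^{(j)}(s)|\sim\sigma(1-\sigma)\cdots(j-1-\sigma)\psi(s)$.
\end{proof}

\section{Forecasting from a single graph}\label{sec:fore}

We observe $G_\alpha$ and wish to predict $K_{t\alpha}$ for a given $t>1$.
The value of $\alpha$ need not be known. Throughout, $T=t^d$, and
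$\|\cdot\|$ is the $L^2$ norm of a random variable.

\subsection{Effective sample size}

A single graph contains no independent replicates, so we need a measure of
how much averaging takes place in it. Define the jackknife sum
\[
J(G)=\sum_{v\in V(G)}\Delta_v(G)^2,\qquad \Delta_v(G)=K(G)-K(G-v).
\]
When $0<\|K_\beta\|<\infty$, the \emph{effective sample size} at $\beta$ is
\[
n_\beta=\frac{\E K_\beta^2}{\sup_{\gamma\le\beta}\E J(G_\gamma)} .
\]
A species is lost by deleting $v$ only if $v$ lies in its root or in all its
witnesses. Thus $J\le(r+d)K\max_v\Delta_v$, and $n_\beta$ is large when no
single node is indispensable to a sizeable share of the species. Large
degrees are allowed. Proposition~\ref{pr:ggp} shows that $n_\beta$ is at
least of order $\beta$ in the power-law model of Caron and Fox.

\subsection{The forecast}

For a bounded function $h$ on the nonnegative integers with $h(0)=0$, set
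\begin{equation}\label{eq:est}
\widehat K=t^r\sum_{c}\E\big[h(N_c)\mid G_\alpha\big],
\end{equation}
where the sum is over the species of $G_\alpha$. The expectation concerns
only the algorithm of Section~\ref{sec:gen}, and can be approximated by
averaging independent runs. Let
$\mathcal L_k(x)=\sum_{j=0}^k\binom kj(-x)^j/j!$ be the $k$th Laguerre
polynomial.

\begin{theorem}[Upper bound]\label{th:upper}
Consider any exchangeable graph and any coverage statistic of order $(r,d)$
with $n_{t\alpha}\ge n>0$. There is a constant $C$, depending only on $r$,
for which the following hold.
\begin{enumerate}
\item[(i)] If $T<2$, take $h(k)=1-(1-T)^k$. Then
$\E\widehat K=\E K_{t\alpha}$ and
\[
\|\widehat K-K_{t\alpha}\|\le C(2-T)^{-1-r}\,n^{-1/2}\,\|K_{t\alpha}\| .
\]
\item[(ii)] Define $L>0$ by $L^{4r+4}e^L=n$, and suppose that
$T_*=\max(T,2)$ is at most $L$. Take
\[
h(k)=1-\E\,\mathcal L_k\big(\min(X,Y_+)\big),
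\]
where $X$ is exponential with mean $T$, $Y$ is an independent normal variable
with mean $L$ and variance $2$, and $Y_+=\max(Y,0)$. Then $h$ is bounded and
\[
\|\widehat K-K_{t\alpha}\|\le C\,\frac L{T_*}\,e^{-L/T_*}\,\|K_{t\alpha}\| .
\]
\end{enumerate}
\end{theorem}

Here $L\sim\log n$. The estimator in (i) is that of \citet{GT}, applied to
the new counts. The use of a random truncation in (ii) is borrowed from
\citet{OSW}, although we truncate an integral rather than a series.

Theorem~\ref{th:upper} does not follow by quoting the classical results,
because \eqref{eq:thin} concerns one species at a time and different species
share nodes. The proof, in Appendix~\ref{app:upper}, controls this dependence
by using the positivity in Theorem~\ref{th:count} a second time. The effect
of a node on $F_G$ at a complex argument turns out to be dominated by its
effect on $K$ in an actual subsample.

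\section{Special cases}\label{sec:special}

In this section, $K$ is the number of nodes lying in a clique on $d+1$ nodes.
For $d=1$ and a graph without loops, this is the number of nodes, whose
growth determines sparsity. For $d=2$ it is the number of nodes with a
positive local clustering coefficient.

\subsection{Minimax rates}

Define the minimax relative error
\[
\mathcal R_d(n,t)=\inf_{\widehat K}\ \sup_{Z:\,n_{t\alpha}\ge n}\
\frac{\|\widehat K(G_\alpha)-K_{t\alpha}\|}{\|K_{t\alpha}\|},
\]
where $Z$ ranges over exchangeable graphs without loops or marks. By
rescaling the axes, it does not depend on $\alpha$.

\begin{theorem}[Lower bound]\label{th:lower}
For each $d\ge1$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and
$t>1$,
\[
\mathcal R_d(n,t)\ge c\,\Big(\frac{T-1}{Tn}\Big)^{1/2}.
\]
If $T\ge2$, then also
\[
\mathcal R_d(n,t)\ge c\,\min(1,T/L')^{3/2}\,e^{-L'/T},
\qquad L'=\log n+6\log\log n .
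\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining
Theorems~\ref{th:upper} and~\ref{th:lower} gives the following.

\begin{corollary}\label{co:minimax}
Let $d\ge1$. For fixed $t>1$,
\[
\mathcal R_d(n,t)=n^{-\min(1/2,\ 1/t^d)+o(1)} .
\]
For a sequence $t_n>1$, we have $\mathcal R_d(n,t_n)\to0$ if and only if
$t_n=o\big((\log n)^{1/d}\big)$.
\end{corollary}

For example, at twice the observed size, the optimal exponent is $1/2$ for
the number of nodes, $1/4$ for the nodes in triangles, and $1/8$ for the
nodes in $4$-cliques.

\subsection{Generalized gamma process}

In the model of \citet{CF}, the nodes $(w_i,\theta_i)$ form a Poisson process
with intensity $\rho_0(dw)d\theta$. Distinct nodes are joined independently
with probability $1-e^{-2w_iw_j}$. The generalized gamma case is
$\rho_0(dw)=w^{-1-\sigma}e^{-\tau w}dw/\Gamma(1-\sigma)$.

\begin{proposition}\label{pr:ggp}
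For $0<\sigma<1$, $\tau>0$ and $d\ge1$, there is $c>0$ such that
$n_\beta\ge c\beta$ for all large $\beta$.
\end{proposition}

The proof is in Appendix~\ref{app:ggp}. On such graphs, the forecast
\eqref{eq:est}, tuned with $n=c\alpha$, has relative error at most
$\alpha^{-\min(1/2,1/t^d)+o(1)}$. It makes no other use of the model.

\section{Discussion}

Inference from node samples has a long history \citep{Frank}.
\citet{KW18,KW20} obtain minimax rates for motif counts and for the number of
components, under degree bounds or structural restrictions on the population
graph. For coverage statistics, the count $N(H)$ removes the need to control
how witnesses overlap. Since only \eqref{eq:samp} is used,
Theorems~\ref{th:levy} and~\ref{th:upper} also apply to directed graphs,
multigraphs and hypergraphs.

The first step in the proof of Theorem~\ref{th:count} combines two familiar
devices, the pivotal element of \citet{Russo} and the first satisfied clause
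of \citet{KL}. Bounds on the first derivative of $Q_H$ in terms of $d$ are
known from the analysis of Boolean functions; see \citet{ST}. When $H$ is a
graph, the existence of the count can also be reduced to the case of disjoint
cliques by symmetrization, as in \citet{Bol}. We have not found the
representation \eqref{eq:main} in the literature.

Corollary~\ref{co:minimax} bears on the test for sparsity proposed by Caron
and Fox. Under exchangeability alone, one graph supports uniform conclusions
about the number of nodes up to a factor $o(\log n)$ in size. Uniform
conclusions beyond that range require a further assumption, such as a
parametric form or a regular tail.

Our lower bound is a worst-case statement about cliques, and its least
favourable models are mixtures that depend on $n$. Particular models, and
other statistics of the same order, may allow better forecasts. The tuning in
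Theorem~\ref{th:upper}(ii) needs a lower bound on $n_{t\alpha}$. We have not
studied data-driven tuning or performance on real networks.

\appendix

\section{Proofs of results on counts}\label{app:count}

\subsection{Proof of Proposition~\ref{pr:alg}}

We allow lists that contain the empty set. For these, $Q_H=\varphi_H=0$. For
the empty list, $Q_H=\varphi_H=1$. Let
$\zeta_H=\min_{f\in H}\max_{x\in f}U_x$, with $\max\emptyset=0$ and
$\min\emptyset=\infty$. Then $Q_H(p)=\Pr(\zeta_H>p)$.

Suppose that $H$ is a nonempty list of nonempty sets. Fix an entry $e$ and
$v\in e$, and condition on $U_v=y$. Up to ties, the first round selects
$(v,e)$ if and only if three conditions hold at time $y$: the set $e$ is
complete, no entry avoiding $v$ is complete, and no entry preceding $e$ is
complete. Once $e$ is complete, an entry $f$ is complete exactly when
$f\setminus e$ is. The three conditions are therefore equivalent to
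\begin{equation}\label{eq:first}
U_x<y\ \text{ for all }x\in e\setminus\{v\},
\qquad\text{and}\qquad\zeta_{H_{v,e}}>y .
\end{equation}
In particular, the algorithm never creates an empty entry. It terminates,
since each round removes at least one node. The second event in
\eqref{eq:first}, and the rest of the run, involve only the times in
$V\setminus e$ and new negative binomial draws. Summing over $(v,e)$ gives
\[
Q_H(p)=\sum_{e\in H}\sum_{v\in e}\int_p^1y^{|e|-1}Q_{H_{v,e}}(y)\,dy .
\]
Put $u=1-p^d$ and $a_e=1-|e|/d\ge0$. Substituting $x=1-y^d$, we obtain
\begin{equation}\label{eq:rec}
\varphi_H(u)=\frac1d\sum_{e\in H}\sum_{v\in e}
\int_0^u(1-x)^{-a_e}\varphi_{H_{v,e}}(x)\,dx .
\end{equation}

We now prove, by induction on $|V|$, that the output $N$ satisfies
\begin{equation}\label{eq:ind}
\E\big[z^N;\ \zeta_H>p\big]=\varphi_H\big(z(1-p^d)\big),\qquad z,p\in[0,1].
\end{equation}
Both sides equal $1$ for the empty list. Both equal $0$ if the list contains
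the empty set, since the event is then impossible. In the remaining case,
apply \eqref{eq:first} and the induction hypothesis on $V\setminus e$. With
$x=1-y^d$ and $u=1-p^d$, the left side of \eqref{eq:ind} is
\begin{align*}
&\sum_{e\in H}\sum_{v\in e}\int_p^1y^{|e|-1}\,z
\Big(\frac{1-x}{1-zx}\Big)^{a_e}\varphi_{H_{v,e}}(zx)\,dy\\
&\qquad=\frac1d\sum_{e\in H}\sum_{v\in e}
\int_0^uz(1-zx)^{-a_e}\varphi_{H_{v,e}}(zx)\,dx .
\end{align*}
By \eqref{eq:rec}, this equals $\varphi_H(zu)$. Taking $p=0$ in
\eqref{eq:ind} proves the proposition.\qed

\subsection{Proof of Theorem~\ref{th:count}}

Proposition~\ref{pr:alg} provides $N(H)$. The output is positive exactly when
the list is nonempty. A $p'$-random subset of a $p$-random set is
$pp'$-random. Hence, for $u\in[0,1]$,
\[
\E\,u^{N(H[S_p])}=Q_H\big(p(1-u)^{1/d}\big)
=\E\big(1-p^d+p^du\big)^{N(H)},
\]
which is \eqref{eq:thin}.\qed

\section{Proof of the upper bound}\label{app:upper}

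Write $J^*=\sup_{\gamma\le t\alpha}\E J(G_\gamma)$, so that
$\sqrt{J^*}\le n^{-1/2}\|K_{t\alpha}\|$.

\subsection{The effect of one node}

\begin{lemma}\label{le:infl}
Let $s\in\mathbb C$ satisfy $s_0:=1-|1-s|>0$. Then
\[
\Big(\E\sum_{v\in V(G_\alpha)}
\big|F_{G_\alpha}(s)-F_{G_\alpha-v}(s)\big|^2\Big)^{1/2}
\le|s|\,s_0^{-1-r}\sqrt{J^*}.
\]
\end{lemma}

\begin{proof}
Fix $G$ and $v$. We claim that, for $|u|<1$,
\begin{equation}\label{eq:pos}
F_G(1-u)-F_{G-v}(1-u)=(1-u)P_v(u),
\end{equation}
where $P_v$ is a convergent power series with nonnegative coefficients.

A species whose root contains $v$ contributes
$\E[1-u^{N_c}]=(1-u)\sum_{j\ge0}\Pr(N_c>j)u^j$ to the left side. Any other
species, with witnesses $H$, contributes $\varphi_{H'}(u)-\varphi_H(u)$, where
$H'$ consists of the witnesses avoiding $v$. Now $Q_{H'}(p)-Q_H(p)$ is the
probability that $S_p$ contains a witness, but none avoiding $v$. Splitting
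according to the first witness contained in $S_p$ gives
\[
Q_{H'}(p)-Q_H(p)=\sum_{e\ni v}p^{|e|}Q_{H_{v,e}}(p).
\]
Therefore
\[
\varphi_{H'}(u)-\varphi_H(u)
=(1-u)\sum_{e\ni v}(1-u)^{-a_e}\varphi_{H_{v,e}}(u),
\]
first for $u\in[0,1)$ and then throughout the disc. Both $(1-u)^{-a_e}$ and,
by Proposition~\ref{pr:alg}, $\varphi_{H_{v,e}}$ have nonnegative
coefficients. This proves \eqref{eq:pos}.

Take $u=1-s$ and $p=s_0^{1/d}$. Since $|P_v(u)|\le P_v(|u|)$, equations
\eqref{eq:pos} and \eqref{eq:rare} give
\[
|F_G(s)-F_{G-v}(s)|\le\frac{|s|}{s_0}\big(F_G(s_0)-F_{G-v}(s_0)\big)
=\frac{|s|}{s_0p^r}\,\E\,\Delta_v(G[S_p]).
\]
Here $\Delta_v=0$ when $v$ is not a node of $G[S_p]$. Square this bound,
apply Jensen's inequality, and sum over $v$. Since $p\ge s_0$, the result is
at most $|s|^2s_0^{-2-2r}\,\E J(G[S_p])$. Finally take $G=G_\alpha$, for
which $G[S_p]$ has the law of $G_{p\alpha}$.
\end{proof}

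\subsection{Proof of Theorem~\ref{th:upper}}

Let $R\ge t\alpha$, put $q=(\alpha/R)^d$, and write $\E_R$ for expectation
given $G_R$. We have
\begin{equation}\label{eq:three}
\|\widehat K-K_{t\alpha}\|\le\|\widehat K-\E_R\widehat K\|
+\|\E_R\widehat K-\E_RK_{t\alpha}\|+\|K_{t\alpha}-\E_RK_{t\alpha}\| .
\end{equation}
The Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance of a
function $\Phi$ of independent coordinates by $\sum_v\E(\Phi-\Phi_v)^2$,
whenever $\Phi_v$ does not depend on coordinate $v$. Apply it to the
indicators of the sampled nodes in \eqref{eq:samp}. For $\beta\le R$ and any
real statistic $\Phi$, this gives
\begin{equation}\label{eq:es}
\|\Phi(G_\beta)-\E_R\Phi(G_\beta)\|^2
\le\E\sum_{v\in V(G_\beta)}\big(\Phi(G_\beta)-\Phi(G_\beta-v)\big)^2 .
\end{equation}
So the last term in \eqref{eq:three} is at most $\sqrt{J^*}$. For the middle
term, \eqref{eq:samp}, \eqref{eq:thin} and $h(0)=0$ give
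\begin{equation}\label{eq:means}
\begin{aligned}
\E_R\widehat K&=(t\alpha/R)^r\sum_c\E_R\,h\big(\Bin(N_c,q)\big),\\
\E_RK_{t\alpha}&=(t\alpha/R)^r\sum_c\E_R\big[1-(1-qT)^{N_c}\big],
\end{aligned}
\end{equation}
where the species and the counts are those of $G_R$.

\paragraph{Part (i).}
Here $\E h(\Bin(k,q))=1-(1-qT)^k$, so the two expressions in \eqref{eq:means}
agree. Also $\widehat K=t^rF_{G_\alpha}(T)$. By \eqref{eq:es} and
Lemma~\ref{le:infl} with $s=T$, the first term in \eqref{eq:three} is at most
$t^rT(2-T)^{-1-r}\sqrt{J^*}$. Since $t\le T<2$, the claim follows.

\paragraph{Part (ii): fluctuations.}
Put $\ell_k=1-\mathcal L_k$. Termwise integration gives
\[
\int_0^\infty e^{-wx}\ell_k'(x)\,dx=1-(1-1/w)^k,\qquad\re w>0 .
\]
Since $\ell_k(0)=0$, we also have
$h(k)=\int_0^\infty\ell_k'(x)e^{-x/T}\Pr(Y>x)\,dx$. Let
\[
w=\max\Big(\frac12,\frac1T\Big)+\frac1L+iy,\qquad z=w-\frac1T,\qquad
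\kappa(y)=\frac{e^{Lz+z^2}}{2\pi z},\qquad y\in\R .
\]
As $\re z>0$, we have $\int_\R e^{zx}\Pr(Y>x)\,dx=e^{Lz+z^2}/z$. Fourier
inversion gives $e^{-x/T}\Pr(Y>x)=\int_\R e^{-wx}\kappa(y)\,dy$. By Fubini's
theorem,
\[
h(k)=\int_\R\big[1-(1-1/w)^k\big]\kappa(y)\,dy .
\]
For $s=1/w$,
\[
s_0=1-|1-s|\ge\frac{1-|1-s|^2}2=\frac{2\re w-1}{2|w|^2}\ge\frac1{L|w|^2}.
\]
In particular $h$ is bounded, and
$\widehat K=t^r\int_\R F_{G_\alpha}(1/w)\kappa(y)\,dy$. Next,
$\re z=1/2-1/T_*+1/L$ lies in $[1/L,1]$, so
$|\kappa(y)|\le CLe^{L/2-L/T_*}e^{-y^2}$. Combine \eqref{eq:es}, Minkowski's
integral inequality and Lemma~\ref{le:infl}. Since $t\le L$ and
$\re w\le3/2$, we get
\[
\|\widehat K-\E_R\widehat K\|
\le t^rL^{1+r}\sqrt{J^*}\int_\R|w|^{1+2r}|\kappa(y)|\,dy
\le CL^{2r+2}e^{L/2-L/T_*}\sqrt{J^*}.
\]
By the choice of $L$, this is at most $Ce^{-L/T_*}\|K_{t\alpha}\|$. The last
term in \eqref{eq:three} obeys the same bound, because
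$n^{-1/2}\le e^{-L/2}$.

\paragraph{Part (ii): bias.}
The moment formulas $\E\binom{\Bin(k,q)}j=\binom kjq^j$ and $\E X^j=j!\,T^j$
give
\[
\E h(\Bin(k,q))=\E\,\ell_k\big(q\min(X,Y_+)\big),\qquad
1-(1-qT)^k=\E\,\ell_k(qX).
\]
We use the classical bound $|\mathcal L_k(x)|\le e^{x/2}$ for $x\ge0$
\citep[(7.21.3)]{Sz}, and the identity
$\mathcal L_k'=-\sum_{j<k}\mathcal L_j$. Together they give
$|\ell_k(x)|\le\min(2,kx)e^{x/2}$. The two expectations above therefore
differ by at most
\[
2\,\E\big[\min(2,kqX)e^{qX/2};\ X>Y\big].
\]
Now $\min(2,kqX)\le(2+X/T)\min(1,kqT)$. As $qT\le1$, we also have
$\min(1,kqT)\le2[1-(1-qT)^k]$. Substituting in \eqref{eq:means},
\[
|\E_R\widehat K-\E_RK_{t\alpha}|\le\varepsilon_R\,\E_RK_{t\alpha},\qquad
\varepsilon_R=4\,\E\big[(2+X/T)e^{qX/2};\ X>Y\big].
\]
So the middle term in \eqref{eq:three} is at most
$\varepsilon_R\|K_{t\alpha}\|$. Let $R\to\infty$, so that $q\to0$. By
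dominated convergence and integration over $X$,
\[
\lim_{R\to\infty}\varepsilon_R\le4\,\E\big[(3+|Y|/T)e^{-Y/T}\big]
\le4e^{1/T^2}\Big(3+\frac{L+2}T\Big)e^{-L/T}\le C\frac LTe^{-L/T}.
\]
The function $xe^{-x}$ decreases on $[1,\infty)$, so we may replace $T$ by
$T_*$ in the last expression. The other two bounds did not depend on $R$.
This completes the proof.\qed

\section{Proof of the lower bound}\label{app:lower}

Take $\alpha=1$ and $m=\lceil100dn\rceil$. We compare forecasting with the
following \emph{species problem}. Given a law $\mu$, draw
$\Lambda_1,\dots,\Lambda_m$ independently from $\mu$. Let
$\Pi_1,\dots,\Pi_m$ be conditionally independent Poisson processes with these
rates. We observe $(\Pi_c(1))_{c\le m}$ and predict
$M=\#\{c:\Pi_c(T)>0\}$.

\subsection{Hiding a species problem in a graph}

The difficulty is that incomplete cliques are visible, and could reveal the
rate of complete ones. We cancel this information by inclusion--exclusion.

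\begin{lemma}\label{le:red}
Let $\mathcal M$ be a finite set of laws on a bounded interval $[0,B_1]$, each
giving mass at least $1/4$ to the point $1/T$. Then
\[
\mathcal R_d(n,t)\ge\frac1m\inf_{\widehat M}\max_{\mu\in\mathcal M}
\|\widehat M-M\|_\mu,
\]
where the infimum is over randomized predictors.
\end{lemma}

\begin{proof}
\emph{Construction.} We build a graph from $m$ disjoint blocks, using
parameters $A,\eta>0$. Given $\Lambda_c$, block $c$ contains, independently
for $j=1,\dots,d$, a Poisson number of \emph{gadgets} with $j$ \emph{slots}.
The mean of this number is
\[
A^d\binom dj\big[B_1\mathbf 1_{j<d}+(-1)^{d-j}\Lambda_c\big]\ge0 .
\]
Nodes arrive in each slot as a Poisson process of rate $1/A$ on $\R_+$. Two
such nodes are joined exactly when they lie in different slots of the same
gadget. Further nodes, the \emph{hubs}, arrive in each block at rate $\eta$.
A hub is joined to all gadget nodes of its block and to nothing else. With
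arrival times as labels, this is an exchangeable graph.

Call a gadget \emph{full} when it has $d$ occupied slots. A $(d+1)$-clique
consists of a hub and one node from each slot of a full gadget in the same
block. Let $M_A$ be the number of blocks with a full gadget at size $t$.

\emph{Large $A$.} At size $\beta$, a slot is occupied with probability
$p=1-e^{-\beta/A}$. Given $\Lambda_c$, the number of gadgets in block $c$ with
exactly $i\ge1$ occupied slots is Poisson. The coefficient of $\Lambda_c$ in
its mean is
\[
A^d\sum_{j=i}^d(-1)^{d-j}\binom dj\binom jip^i(1-p)^{j-i}
=(-1)^{d-i}\binom di(Ap)^d,
\]
which stays bounded as $A\to\infty$. For $i=d$, the mean is
$(Ap)^d\Lambda_c\to\beta^d\Lambda_c$. For $i<d$, the rest of the mean does
not depend on $\Lambda_c$ and is at least $B_1A^dp^i\to\infty$. Denote this
remainder at $\beta=1$ by $b_i$.

Classify the gadgets of block $c$ by their number $i$ of occupied slots at
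size $1$, and by whether they are full at size $t$. Given $\Lambda_c$, the
class sizes are independent Poisson variables. The class $i=d$ has mean
tending to $\Lambda_c$. The classes with $i<d$ that are full at size $t$ have
total mean tending to $(T-1)\Lambda_c$. For $1\le i<d$, the remaining class
has mean $b_i+O(1)$.

As $b\to\infty$, a bounded change of mean or a fixed integer shift changes
$\Poi(b)$ by $o(1)$ in total variation. Hence, up to $o(1)$ in total
variation, we have the following joint law. The numbers of full gadgets at
size $1$, together with $M_A$, are distributed as $((\Pi_c(1))_c,M)$. The
numbers of gadgets with $i$ occupied slots at size $1$, for $1\le i<d$, are
$\Poi(b_i)$ variables, independent of these and of each other.

The graph $G_1$ is obtained from these numbers by drawing the hubs and the
number of nodes in each occupied slot. These draws do not involve $\mu$ or
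$M_A$. Thus a randomization that does not depend on $\mu$ turns
$(\Pi_c(1))_c$ into a graph $\widetilde G$ for which $(\widetilde G,M)$ and
$(G_1,M_A)$ are $o(1)$ apart in total variation. In particular, for large
$A$,
\[
\E M_A\ge\tfrac14(1-e^{-1})m-o(1)\ge m/7 .
\]

\emph{Large $\eta$.} Fix $A$. Let $W$ be the total number of gadget nodes
that have arrived by size $t$. It has finite moments of all orders, which do
not depend on $\eta$. Let $h_c\sim\Poi(\eta t)$ be the number of hubs of
block $c$ by size $t$. Then $K_t$ differs by at most $W$ from the sum of
$h_c$ over the blocks with a full gadget. Therefore
\begin{equation}\label{eq:KM}
\|K_t/(\eta t)-M_A\|\to0\qquad\text{as }\eta\to\infty .
\end{equation}
At any size $\beta\le t$, deleting a hub lowers $K$ by at most $1+W$.
Deleting a gadget node lowers $K$ by at most $W$, unless it destroys the only
full gadget of its block $c$. In that case the loss is at most $h_c+W$, and
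each block has at most $d$ such nodes. Consequently
\[
J(G_\beta)\le(1+W)^2\sum_ch_c+2d\sum_ch_c^2+2W^3,
\]
and $\sup_{\beta\le t}\E J(G_\beta)\le2dm(\eta t)^2+O(\eta)$. With
\eqref{eq:KM}, this gives $\liminf_{\eta\to\infty}n_t\ge m/(98d)>n$.

\emph{Conclusion.} Let $\widehat K$ have relative error at most $\varepsilon$
whenever $n_t\ge n$. By \eqref{eq:KM} and $M_A\le m$, we have
$\|\widehat K(G_1)/(\eta t)-M_A\|\le\varepsilon m+o(1)$ as $\eta\to\infty$,
for each $\mu\in\mathcal M$. Truncating the forecast to $[0,m]$ preserves
this bound and makes the loss bounded. Apply the truncated forecast to
$\widetilde G$. Taking $A$ large, and then $\eta$ large, gives predictors of
$M$ whose error is at most $\varepsilon m+o(1)$ under every
$\mu\in\mathcal M$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

First take $\mu=\delta_{1/T}$. Each $\Pi_c(1)$ is zero with probability
$e^{-1/T}\ge e^{-1}$. Given this, $\Pi_c(T)>0$ with probability
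$1-e^{-(T-1)/T}$, independently over $c$. The expected conditional variance of
$M$ is therefore at least a constant times $m(T-1)/T$. Lemma~\ref{le:red}
gives the first bound.

For the second bound we use two Poisson mixtures with close generating
functions, following the method of \citet{PW}. We give a construction that is
uniform in $T$. In this proof write $L$ for $L'$, and set
\[
D=\lceil L^{3/2}\rceil,\qquad B=D^2/L,\qquad
\lambda(\theta)=B\sin^2(\theta/2).
\]
Suppose first that $2\le T\le L$. Let
$f_D(\theta)=\sum_{|j|<D}(1-|j|/D)e^{ij\theta}\ge0$ be the Fej\'er kernel. Let
$\nu_\pm$ be the images under $\lambda$ of the probability measures
$f_D(\theta)(1\pm\cos2D\theta)\,d\theta/2\pi$ on $[-\pi,\pi]$. Define
\[
\mu_\pm=\tfrac14\delta_{1/T}+\tfrac14\,\mathrm{Unif}[0,8B]+\tfrac12\nu_\pm .
\]
The Laplace transform of $\mu_+-\mu_-$ is
\[
\Gamma(s)=\sum_{j=D+1}^{3D-1}\Big(1-\frac{|j-2D|}D\Big)\gamma_j(s),\qquad
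\gamma_j(s)=\frac1{2\pi}\int_{-\pi}^\pi e^{-s\lambda(\theta)+ij\theta}d\theta .
\]

\paragraph{The observations are close.}
Let $|1-s|\le1$ and $y=L/D\le L^{-1/2}$. By periodicity, we may shift the
contour from $\theta$ to $\theta+iy$. On the new contour,
$|e^{ij(\theta+iy)}|\le e^{-L}$ for $j\ge D$, and
\[
\re(-s\lambda)\le|\lambda|-\re\lambda
=2B\Big(\im\sin\frac{\theta+iy}2\Big)^2\le B(\cosh y-1)\le\frac L2+1 .
\]
The last step uses $By^2=L$ and $By^4\le1$. Hence
$|\Gamma(s)|\le De^{1-L/2}$.

Let $P_\pm$ be the law of $\Pi_1(1)$ under $\mu_\pm$. The generating function
of $P_+-P_-$ is $u\mapsto\Gamma(1-u)$. Parseval's identity gives
\[
\sum_k\big(P_+(k)-P_-(k)\big)^2\le D^2e^{2-L}.
\]
For large $n$ and $k\le7B$, the uniform component gives
\[
P_\pm(k)\ge\frac{\Pr(\Poi(8B)>k)}{32B}\ge\frac1{64B}.
\]
The signed measure $\mu_+-\mu_-$ lives on $[0,B]$ and has total variation
norm at most $1$. Thus
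$\sum_{k>7B}|P_+(k)-P_-(k)|\le\Pr(\Poi(B)>7B)\le e^{-5B}$. It follows that
\[
\sum_k\Big(\sqrt{P_+(k)}-\sqrt{P_-(k)}\Big)^2
\le64BD^2e^{2-L}+e^{-5B}=O(L^5e^{-L})=o(1/m).
\]
So, for large $n$, the laws of $(\Pi_c(1))_{c\le m}$ under $\mu_+$ and $\mu_-$
are at total variation distance at most $1/2$.

\paragraph{The targets are far apart.}
Put $z=TB/2$. Then $\gamma_j(T)=e^{-z}I_j(z)>0$, where $I_j$ is the modified
Bessel function. From $1-\cos\theta\le\theta^2/2$ we get
$e^{-z}I_0(z)\ge cz^{-1/2}$. By \citet{Amos},
\[
\frac{I_{j}(z)}{I_{j-1}(z)}\ge\frac z{j+\sqrt{j^2+z^2}}\ge e^{-j/z},
\qquad j\ge1 .
\]
Therefore $\gamma_j(T)\ge cz^{-1/2}e^{-j(j+1)/(2z)}$. Let $g=z/D=TD/(2L)$, so
that $\sqrt L\le g\le D/2$. For $j=D+i$ with $1\le i\le g$, the weight of
$\gamma_j$ in $\Gamma$ is $i/D$, and
$j(j+1)/(2z)\le D^2/(2z)+2=L/T+2$. Summing over these $j$ yields
\[
\Gamma(T)\ge c\,\frac{g^2}{D\sqrt z}\,e^{-L/T}
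=c\,\Big(\frac T{2L}\Big)^{3/2}e^{-L/T}.
\]

If $T>L$, replace $\lambda(\theta)$ by $(L/T)\lambda(\theta)$. This replaces
$\Gamma(s)$ by $\Gamma(sL/T)$. The bound on the disc $|1-s|\le1$ persists,
since the disc is convex and contains $0$. The new value at $T$ is the old
value at $L$. Thus, for all $T\ge2$, the observations are close and
\[
\delta:=\int e^{-T\lambda}(\mu_+-\mu_-)(d\lambda)
\ge c\min(1,T/L)^{3/2}e^{-L/T}.
\]

\paragraph{Conclusion.}
Under $\mu_\pm$, the variable $M$ is binomial with variance at most $m/4$, and
the two means differ by $m\delta$. By the total variation bound, under one of
the two laws any predictor misses the mean by at least $m\delta/2$ with
probability at least $1/4$. Hence
\[
\max_\pm\|\widehat M-M\|_{\mu_\pm}\ge m\delta/4-\sqrt m/2 .
\]
If $\delta\ge4/\sqrt m$, Lemma~\ref{le:red} gives
$\mathcal R_d(n,t)\ge\delta/8$. Otherwise the first bound of the theorem
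already gives $\mathcal R_d(n,t)\ge c\delta$.\qed

\section{Proof of Proposition~\ref{pr:ggp}}\label{app:ggp}

Constants may depend on $\sigma$, $\tau$ and $d$. The number of edges of
$G_\beta$ has finite second moment, and hence so does $K_\beta$.

Add a node of weight $w$ to the Poisson process on $[0,\beta)$. Its
neighbours of weight at least $1$ are Poisson in number, with mean at least
$c\beta\min(w,1)$. Split them into disjoint groups of $d$, ignoring any
remainder. Given the weights, each group is a clique independently, with
probability bounded below. The probability that the added node lies in no
$(d+1)$-clique is therefore at most
\[
\epsilon(w)=Ce^{-c\beta\min(w,1)}.
\]
By the Mecke formula, the nodes of weight at least $C'/\beta$ give
$\E K_\beta\ge c\beta^{1+\sigma}$ for large $\beta$. In the other direction,
a node of weight $w$ has a neighbour with probability at most $C\beta w$. Thus
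\[
\E K_\beta\le\beta\int\min(1,C\beta w)\rho_0(dw)\le C\beta^{1+\sigma}.
\]

Let $D_v$ be the number of nodes other than $v$ that lie in a $(d+1)$-clique,
but in none avoiding $v$. All of these are neighbours of $v$, and
$\sum_vD_v\le dK_\beta$. Also $\Delta_v=1+D_v$ if $v$ lies in such a clique,
and $\Delta_v=0$ otherwise. Hence
\[
J(G_\beta)\le(1+3d)K_\beta+\sum_vD_v(D_v-1).
\]
Apply the Mecke formula to the last sum, adding $v$ and two further nodes with
weights $w_0,w_1,w_2$. The two edges to $v$ are present with probability at
most $4w_0^2w_1w_2$. Independently of these edges, neither further node may
form a $(d+1)$-clique with the original points. By the Cauchy--Schwarz
inequality, this has probability at most $\sqrt{\epsilon(w_1)\epsilon(w_2)}$.
So
\[
\E\sum_vD_v(D_v-1)\le4\beta^3\int w^2\rho_0(dw)
\Big(\int w\sqrt{\epsilon(w)}\,\rho_0(dw)\Big)^2\le C\beta^{1+2\sigma},
\]
since the last integral is at most $C\beta^{\sigma-1}$ for every $\beta>0$.
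Thus $\sup_{\gamma\le\beta}\E J(G_\gamma)\le C\beta^{1+2\sigma}$ for
$\beta\ge1$. For large $\beta$ we conclude that
$n_\beta\ge c\beta^{2+2\sigma}/\beta^{1+2\sigma}=c\beta$.\qed

\end{document}
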